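# Decentralized non-parametric learning with centralized accuracy under arbitrary local designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a network must communicate for its agents to learn an $s$-smooth function of $d$ variables as accurately as a fusion center holding all raw data, wherever the measurements are located. We give a non-interactive algorithm whose finite-sample error bound is within a factor $1+\varepsilon$ of the best centralized bound, at every point and for every design. With $t$ measurements per agent, a single query costs polylogarithmically many numbers if $s\le1$ or $d=1$, and order $\min\{t,t^{(d-1)/(2s)}\}$ numbers otherwise. Learning the whole function costs the larger of this quantity and $t^{d/(2s+d)}$, up to a logarithm. Lower bounds with the same exponents hold for all interactive protocols, even when an arbitrary constant loss of accuracy is allowed. In particular, for $1<s\le(d-1)/2$, exchanging the raw data is optimal up to logarithms.

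## 1 Introduction

Sensors in a network often cannot choose where they measure. Each one collects noisy values of a common phenomenon $m$ on its own part of the domain, with its own precision, and does not know the inputs of the others. For Lipschitz $m$ on the line, Wachel, Kowalczyk and Rojas [1] proposed that such agents exchange *tuples*, made of a point, a local estimate and an error bound, in place of raw data. A sequel [2] allows several input variables and merges tuples to reproduce the pooled Nadaraya–Watson estimate with a common bandwidth. Both works give finite-sample bounds that depend on the actual locations of the measurements. They leave open how far such bounds are from the best one obtainable from the raw data, and how much must be exchanged to close the gap.

Communication costs are well understood when all machines hold statistically identical data and the target is a minimax rate [3–6]. For a fixed number of machines with $t$ samples each, the cost of attaining the centralized rate is then governed by the effective number of parameters, $t^{d/(2s+d)}$. Coresets for kernel regression [7] do handle arbitrary data sets, but they approximate one prescribed estimator.

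The centralized problem with an arbitrary design is also well understood. The best error bound at a point is a modulus of continuity [8, 9], attained by a linear estimator with optimized weights; see also [10, 11]. These weights, however, depend on the inputs of all agents jointly. We are not aware of earlier results on the communication needed to reach this design-by-design benchmark.

The contributions of the paper are the following.

- We construct a tuple-exchange algorithm whose error bound is at most $1+\varepsilon$ times the centralized optimum. This holds for every sample size, every placement of the inputs and all noise levels. Each agent forms its tuples from its own data alone.
- We bound the number of tuples by a power of $t$, with the exponent given in the table below.
- We prove that no interactive, randomized protocol has a smaller exponent, even if $1+\varepsilon$ is replaced by any constant.
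- The results cover independent agents, agents with unknown cross-correlations (as in [1] and in conservative fusion [12]), and mixed cases.

| Smoothness | One point | Whole function |
|---|---|---|
| $s\le1$ | $0$ | $d/(2s+d)$ |
| $1<s\le(d-1)/2$ | $1$ | $1$ |
| $\max\{1,(d-1)/2\}<s<d(d-1)/2$ | $(d-1)/(2s)$ | $(d-1)/(2s)$ |
| $s>1$ and $s\ge d(d-1)/2$ | $(d-1)/(2s)$ | $d/(2s+d)$ |

For example, a phenomenon with a Lipschitz gradient in three variables requires about $t^{1/2}$ numbers even for one query, although its effective number of parameters is $t^{3/7}$.

The new exponent has a geometric origin. For $s>1$, a least favorable function may change sign. Measurements near its zero set, which is a hypersurface, must then be resolved at the fine scale $t^{-1/(2s)}$. The main work is to show that nothing worse can happen, and that an agent can find a sufficient resolution without knowing the hypersurface.

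The algorithm uses adaptive dyadic partitions in the spirit of Birman and Solomyak [13]. The lower bound rests on an inequality of Hadar, Liu, Polyanskiy and Shayevitz [14], whose method was applied in [15] to density estimation with features split between two parties.

Section 2 states the problem. Section 3 presents the algorithm and its guarantees, Section 4 proves the lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Problem formulation

Agents $k\in\mathcal M=\{1,\dots,M\}$ communicate along the edges of a connected graph $\mathcal G$. Agent $k$ holds $t_k\le t$ measurements
$$
y_{k,n}=m(\xi_{k,n})+\eta_{k,n},\qquad n=1,\dots,t_k,\qquad \xi_{k,n}\in\mathcal D:=[0,1)^d .
$$
Fix $s>0$, and put $r=\lceil s\rceil$ and $\alpha=s-r+1\in(0,1]$. We write $\|D^if(u)\|$ for the operator norm of the $i$-th derivative, viewed as a multilinear form.

*Assumption 1.* For known $s$ and $L>0$, the phenomenon $m$ belongs to
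$$
\mathcal F=\{f\in C^{r-1}(\mathbb R^d):\ \|D^{r-1}f(u)-D^{r-1}f(v)\|\le L|u-v|^\alpha\ \text{ for all }u,v\}.
$$

*Assumption 2.* The inputs $\xi_{k,n}$ are arbitrary points of $\mathcal D$, possibly repeated, and initially known only to agent $k$.

*Assumption 3.* The disturbances are jointly Gaussian, and $\eta_k:=(\eta_{k,n})_n\sim\mathcal N(0,\sigma_k^2I)$ with known $\sigma_k>0$. There is a known graph $\mathcal H$ on $\mathcal M$ such that $\eta_k$ and $\eta_l$ are uncorrelated whenever $k\ne l$ are not adjacent in $\mathcal H$. All other cross-covariances are arbitrary and unknown.

The case $s=d=1$ is the function class of [1]. Random inputs that are independent of the noise are covered by conditioning on them. Inputs that react to past noise, which [1] admits, are not covered. An empty graph $\mathcal H$ describes independent agents, and a complete one imposes no restriction between agents. Sub-Gaussian noise is discussed in Remark 3.

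Fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. For a given design, we call $B$ a *valid bound* for an estimate $\hat m(x)$ if
$$
\mathbb P\{\hat m(x)-m(x)>B\}\le\delta/2\quad\text{and}\quad\mathbb P\{\hat m(x)-m(x)<-B\}\le\delta/2
$$
for every $m\in\mathcal F$ and every noise law allowed by Assumption 3. The *centralized benchmark* $B^*(x)\in[0,\infty]$ is the infimum of the valid bounds over all, possibly randomized, estimators that use all inputs and outputs in the network.

The agents are given a *request set* $X$, which is either one point of $\mathcal D$ or the whole of $\mathcal D$. Their goal is to approach $B^*(x)$ at each $x\in X$. The cost will be expressed through the exponents
$$
q=\begin{cases}0,& s\le1,\\ (d-1)/(2s),& s>1,\end{cases}\qquad\qquad \gamma=\frac d{2s+d}.
$$

## 3 Decentralized learning with centralized accuracy

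We begin with a formula for the benchmark. Let $\mathcal C$ be the set of $M\times M$ correlation matrices that vanish at all pairs of distinct agents not adjacent in $\mathcal H$. Define
$$
|a|_*=\max_{\Sigma\in\mathcal C}(a^\top\Sigma a)^{1/2},\qquad |b|_{\mathcal H}=\max_{|a|_*\le1}a^\top b .
$$
The set $\mathcal C$ is compact, convex and invariant under changes of sign of coordinates, and it contains $I$. Hence both expressions are norms, monotone in the absolute values of the coordinates, and $|b|_\infty\le|b|_{\mathcal H}\le|b|_2$.

Put $M_{\rm eff}=|(1,\dots,1)|_{\mathcal H}^2$. This is the Lovász number of $\mathcal H$ [16], equal to $M$ for the empty graph and to $1$ for the complete graph. For $A\subset\mathcal D$, let
$$
\langle f,g\rangle_{k,A}=\sigma_k^{-2}\sum_{n:\,\xi_{k,n}\in A}f(\xi_{k,n})g(\xi_{k,n}),\qquad
\|f\|_{\rm net}=\big|(\|f\|_{k,\mathcal D})_{k\in\mathcal M}\big|_{\mathcal H},
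$$
where $\|\cdot\|_{k,A}$ is the seminorm of $\langle\cdot,\cdot\rangle_{k,A}$. The following lemma adapts the modulus formula of [8] to unknown correlations.

**Lemma 1.** *Under Assumptions 1–3, $B^*(x)=\sup\{f(x): f\in\mathcal F,\ \|f\|_{\rm net}\le z\}$.*

*Proof.* See the Appendix. ∎

**Remark 1.** Let $s\le1$ and let $\mathcal H$ be complete. Any $f\in\mathcal F$ with $f(x)=B>0$ satisfies $|f(u)|\ge(B-L|u-x|^s)_+$, and the right-hand side belongs to $\mathcal F$. Thus $B^*(x)=\min_kB_k$ over the agents with data, where $B_k$ solves
$$
\sum_n(B_k-L|\xi_{k,n}-x|^s)_+^2=z^2\sigma_k^2 .
$$
The number $B_k$ is a valid bound for the local Nadaraya–Watson estimator with kernel $(1-|u|^s)_+$ and bandwidth $(B_k/L)^{1/s}$, *cf.* [10]. So in this case the rule of [1], to keep the estimate with the tightest bound, is exactly optimal once kernel and bandwidth are chosen in this way. In general, information from several agents has to be combined.

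Our construction relies on two properties of $\mathcal F$ that do not involve the design. Both use the local scale
$$
\ell_f(u)=\max_{0\le i<r}\big(\|D^if(u)\|/L\big)^{1/(s-i)},
$$
a device familiar from the work of Fefferman and Phong [17]. The first property says that $f$ can be switched off, at almost no cost, far from $x$ and wherever its scale is small.

**Lemma 2.** *For each $\theta\in(0,1/2)$ there is $\Lambda=\Lambda(d,s,\theta)\ge1$ with the following property. Let $f\in\mathcal F$, $f(x)>0$ and $\ell=\ell_f(x)$, and put*
$$
U=\{u:\ |u-x|\le\Lambda\ell,\ \ \ell_f(u)\ge\ell/\Lambda\}.
$$
*Then some $g\in\mathcal F$ satisfies $g(x)=(1-\theta)f(x)$ and $|g|\le|f|\mathbf 1_U$.*

*Proof.* See the Appendix. ∎

From now on, *cubes* are half-open dyadic subcubes of $\mathcal D$, and $|Q|$ is the diameter of $Q$. *Splitting* a cube replaces it by its $2^d$ children. Given $f$ and $\theta$, we call $Q$ *bad* if $\inf_Q|f|<L|Q|^s/\theta$. The second property says that, where the scale of $f$ is large, bad cubes are as few as those meeting a hypersurface.

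**Lemma 3.** *There are $\kappa=\kappa(d,s,\theta)\in(0,1]$ and an integer $C_1=C_1(d,s)\ge1$ with the following property. Let $f\in\mathcal F$, and let the cube $P$ contain a point $u_0$ with $|P|\le\kappa\ell_f(u_0)$. Then, for each $j\ge0$, at most $C_12^{j(d-1)}$ subcubes of $P$ of diameter $2^{-j}|P|$ are bad. If $s\le1$, none is bad.*

*Proof.* See the Appendix. ∎

We now define the tuples. Let $n_k(Q)$ be the number of inputs of agent $k$ in $Q$. For a cube $Q$ and a family $\mathcal P$ of disjoint cubes, put
$$
\beta_k(Q)=L|Q|^s\sqrt{n_k(Q)}/\sigma_k,\qquad \beta_k(\mathcal P)^2=\sum_{Q\in\mathcal P}\beta_k(Q)^2 .
$$
Splitting never increases $\beta_k(\mathcal P)$. The *tuple* of $Q$ is
$$
T_k(Q)=\big(Q,\ \hat\mu_{k,Q},\ \Gamma_{k,Q},\ \beta_k(Q)\big).
$$
Here $\hat\mu_{k,Q}$ is a least-squares polynomial of degree less than $r$ for the agent's data in $Q$, and $\Gamma_{k,Q}$ is the Gram matrix of the monomials of degree less than $r$ under $\langle\cdot,\cdot\rangle_{k,Q}$. The length of a tuple depends only on $d$ and $s$.

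Let $V_{k,Q}$ be the Euclidean space of these polynomials, modulo those of zero seminorm. It is determined by $\Gamma_{k,Q}$, and it embeds isometrically in $\mathbb R^{n_k(Q)}$ by $p\mapsto(p(\xi_{k,n})/\sigma_k)_n$. Let $J_Qf$ be the Taylor polynomial of degree $r-1$ of $f$ at the center of $Q$. Taylor's theorem gives
$$
\|f-J_Qf\|_{k,Q}\le\beta_k(Q),\qquad f\in\mathcal F. \tag{1}
$$
Since least squares is an orthogonal projection, we have in $V_{k,Q}$
$$
\hat\mu_{k,Q}=J_Qm+v_{k,Q}+\zeta_{k,Q},\qquad\|v_{k,Q}\|_{k,Q}\le\beta_k(Q), \tag{2}
$$
where $v_{k,Q}$ is deterministic and $\zeta_{k,Q}$ is the projection of the normalized noise.

Given $\varepsilon\in(0,1]$, set $\theta=\varepsilon/10$, take $\Lambda,\kappa,C_1$ from Lemmas 2 and 3, and put
$$
R=2\Lambda^2/\kappa,\qquad n_0=\big(2(R+1)\sqrt d\big)^d,\qquad\tau=\theta z/\sqrt{n_0M_{\rm eff}} .
$$
At most $n_0$ cubes $P$ of any one generation satisfy $\operatorname{dist}(P,x)\le R|P|$ for a given $x$. We call $P$ *active* for agent $k$ if
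$$
\beta_k(P)>\tau\quad\text{and}\quad\operatorname{dist}(P,X)\le R|P| .
$$
There are finitely many active cubes, and the parent of an active cube is active. An active cube receives a depth and a budget,
$$
j_k(P)=\Big\lceil \frac1s\log_2\frac{\beta_k(P)}\tau\Big\rceil,\qquad
S_k(P)=\begin{cases}1,&s\le1,\\ C_1\sum_{0\le j<j_k(P)}2^{j(d-1)},&s>1.\end{cases}
$$

---
**Algorithm 1: model learning** (agent $k$)

1. For each active cube $P$, consider the partitions of $P$ obtained by at least one and at most $S_k(P)$ successive splittings. Select one, $\mathcal P_k(P)$, that minimizes $\beta_k$.
2. Starting from $\mathcal D$, perform every splitting used in any of the selected partitions. Call the resulting cubes the *cells* of agent $k$.
3. Broadcast $T_k(Q)$, labeled with $k$, for each cell $Q$ with $n_k(Q)>0$.
4. Store each newly received tuple and forward it once to the neighbors.

---

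Step 2 is well defined because all ancestors of an active cube are active, and hence split. The cells inside an active cube $P$ refine $\mathcal P_k(P)$. They depend on the agent's inputs but not on its outputs.

For weights $w=(w_{k,Q})$, with one $w_{k,Q}\in V_{k,Q}$ for each tuple, write $\|w_k\|^2=\sum_Q\|w_{k,Q}\|_{k,Q}^2$ and
$$
B_x(w)=\sup_{f\in\mathcal F}\Big|f(x)-\sum_{k,Q}\langle w_{k,Q},J_Qf\rangle_{k,Q}\Big|+\sum_{k,Q}\beta_k(Q)\|w_{k,Q}\|_{k,Q}+z\,\big|(\|w_k\|)_k\big|_* .
$$
This function is determined by the tuples and does not depend on the outputs. It is convex, lower semicontinuous and coercive, so it attains its minimum, possibly $+\infty$.

---
**Algorithm 2: model exploiting** (any agent, query $x\in X$)

1. Select $w$ that minimizes $B_x(w)$.
2. Return $\hat m(x)=\sum_{k,Q}\langle w_{k,Q},\hat\mu_{k,Q}\rangle_{k,Q}$ and $\hat B(x)=B_x(w)$.

---

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le1$, and let the agents use Algorithms 1 and 2.*

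*(a) For every $x\in X$, $\hat B(x)$ is a valid bound for $\hat m(x)$, and*
$$
\hat B(x)\le(1+\varepsilon)B^*(x).
$$

*(b) Put $N_k=2+L^2t_kM_{\rm eff}/(\sigma_kz)^2$. For a constant $C=C(d,s,\varepsilon)$, the number of tuples created by agent $k$ is at most*
$$
\min\{t_k,\ CN_k^{q}\log^2N_k\}\quad\text{if $X$ is a point},\qquad
\min\{t_k,\ CN_k^{\max\{q,\gamma\}}\log N_k\}\quad\text{if }X=\mathcal D .
$$
*The logarithmic factor can be omitted from the first bound if $q>0$, and from the second if $q\ne\gamma$.*

*Proof.* **Validity.** By (2), the first two terms of $B_x(w)$ bound the absolute bias of $\hat m(x)$. The random part is centered Gaussian. Agent $k$ contributes to it a term of standard deviation $\|w_k\|$, and the correlations of these terms form a matrix in $\mathcal C$. The total standard deviation is therefore at most $|(\|w_k\|)_k|_*$, so $\hat B(x)$ is valid.

**A covering property.** Take $f\in\mathcal F$ with $f(x)>0$, and let $\ell,U,g$ be as in Lemma 2. We claim that each agent has a family $\mathcal P_k'$ of cells whose union $U_k$ contains $U\cap\mathcal D$ and which satisfies
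$$
\beta_k(\mathcal P_k')^2\le\theta^2\|f\|_{k,U_k}^2+n_0\tau^2. \tag{3}
$$

Consider the coarsest generation of cubes with diameter at most $\kappa\ell/\Lambda$. Either this generation consists of $\mathcal D$ alone, or its diameter exceeds $\kappa\ell/(2\Lambda)$. In both cases, each of its cubes $P$ that meets $U$ satisfies $\operatorname{dist}(P,x)\le R|P|$. There are at most $n_0$ such cubes, and Lemma 3 applies to each of them.

Suppose first that $P$ is active. Split $P$, and go on splitting every bad piece whose depth below $P$ is less than $j_k(P)$. By Lemma 3, this takes at most $S_k(P)$ splittings. A final piece $Q$ that is not bad satisfies $\beta_k(Q)\le\theta\|f\|_{k,Q}$. The remaining pieces have depth $j_k(P)$, so their values of $\beta_k^2$ sum to at most $2^{-2sj_k(P)}\beta_k(P)^2\le\tau^2$.

The agent does not know this partition, since it depends on $f$. However, $\mathcal P_k(P)$ is at least as good by minimality, and the cells refine $\mathcal P_k(P)$. With $P'=P$ we thus have
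$$
\sum_{\text{cells }Q\subset P'}\beta_k(Q)^2\le\theta^2\|f\|_{k,P'}^2+\tau^2. \tag{4}
$$

Suppose next that $P$ is not active, so that $\beta_k(P)\le\tau$. If $P$ is a union of cells, (4) again holds with $P'=P$. Otherwise $P$ lies strictly inside a cell $P'$. That cell is not active, because it was not split, yet $\operatorname{dist}(P',X)\le R|P'|$. Hence $\beta_k(P')\le\tau$, and (4) holds.

The distinct cubes $P'$ are disjoint. Summing (4) over them proves (3).

**Proof of (a).** We may assume $B^*(x)<\infty$. Let $\mathcal K$ be the symmetric convex set of pairs $(f,v)$ with $f\in\mathcal F$, $v_{k,Q}\in V_{k,Q}$ and $\|v_{k,Q}\|_{k,Q}\le\beta_k(Q)$. For such a pair put $b_k^2=\sum_Q\|J_Qf+v_{k,Q}\|_{k,Q}^2$. The duality in Lemma 4 of the Appendix gives
$$
\hat B(x)\le\sup\{f(x):\ (f,v)\in\mathcal K,\ |b|_{\mathcal H}\le z\}. \tag{5}
$$
Take a pair admissible in (5) with $f(x)>0$. By (1), the triangle inequality and (3),
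$$
\|f\|_{k,U_k}\le b_k+2\beta_k(\mathcal P_k')\le b_k+2\theta\|f\|_{k,U_k}+2\theta z/\sqrt{M_{\rm eff}} .
$$
Since $\|g\|_{k,\mathcal D}\le\|f\|_{k,U_k}$, monotonicity of $|\cdot|_{\mathcal H}$ yields $\|g\|_{\rm net}\le z(1+2\theta)/(1-2\theta)$. Lemma 1, applied to $\frac{1-2\theta}{1+2\theta}\,g$, now gives
$$
f(x)\le\frac{1+2\theta}{(1-2\theta)(1-\theta)}\,B^*(x)\le(1+\varepsilon)B^*(x).
$$
Together with (5), this proves (a).

**Proof of (b).** At most $t_k$ cells are non-empty, and there are at most $1+2^d\sum_{P\text{ active}}S_k(P)$ cells in all. Write $N=N_k$ and $e(P)=\beta_k(P)^2/\tau^2$. Over the cubes of generation $j$,
$$
\sum_Pe(P)\le CN2^{-2js}. \tag{6}
$$
Active cubes have $e(P)>1$, so they occur in at most $C\log N$ generations. The budget satisfies $S_k(P)\le C(1+\log e(P))$ if $q=0$, and $S_k(P)\le Ce(P)^q$ if $q>0$.

If $X$ is a point, each generation has at most $n_0$ active cubes. The total budget is then at most $C\log^2N$ for $q=0$, and at most $C\sum_j(N2^{-2js})^q\le CN^q$ for $q>0$.

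Let $X=\mathcal D$. If $q\ge1$, (6) bounds the total budget by the same geometric sum. Otherwise put $p=q$ if $q>0$ and $p=\gamma/2$ if $q=0$, so that $S_k(P)\le Ce(P)^p$ with $0<p<1$. Using $e(P)^p\le e(P)$ on active cubes, or Hölder's inequality over the $2^{jd}$ cubes, we find that generation $j$ contributes at most
$$
C\min\big\{N2^{-2js},\ N^p2^{j(2s+d)(\gamma-p)}\big\}.
$$
The sum over the active generations is at most $CN^p$ if $p>\gamma$, and at most $CN^\gamma\log N$ if $p=\gamma$. If $p<\gamma$, splitting the sum at $2^j=N^{1/(2s+d)}$ gives $CN^\gamma$. ∎

**Remark 2.** An agent need not wait for the whole network. Tuples do not depend on the data of other agents, so Theorem 1 applies with $t_k=0$ for all agents whose lists have not yet arrived. After $j$ rounds of forwarding complete lists, each agent is within $1+\varepsilon$ of a fusion center holding the raw data of its $j$-hop neighborhood.

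**Remark 3.** Suppose that, given all inputs, each agent's noise is conditionally sub-Gaussian with proxy $\sigma_k$, as in [1]. Let the agents be either independent ($\mathcal H$ empty) or arbitrarily dependent ($\mathcal H$ complete). The random part of $\hat m(x)$ is then sub-Gaussian with proxy $|(\|w_k\|)_k|_*$, by Hölder's inequality in the second case. The algorithms remain valid with $z'=\sqrt{2\log(2/\delta)}$ in place of $z$. Scaling $f$ in Lemma 1 shows that the resulting bound is at most $(1+\varepsilon)(z'/z)B^*(x)$.

## 4 Communication lower bounds

We now allow arbitrary protocols, with any number of rounds and with shared and private randomness. A protocol may depend on $t$ and $X$. We call it *$K$-accurate on $X$* if the estimate of agent 2 satisfies
$$
\mathbb P\{|\hat m(x)-m(x)|\le KB^*(x)\}\ge2/3
$$
for every $x\in X$, every $m\in\mathcal F$ and every design with at most $t$ inputs per agent, when the agents' noises are independent. The protocol does not have to report an error bound.

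**Theorem 2.** *Let $M\ge2$, let $\mathcal G$ and $\mathcal H$ be arbitrary, and let $\sigma_1=\sigma_2=\sigma$ and $K\ge1$. Suppose that a protocol is $K$-accurate on $X$ and always sends at most $b$ bits across a given cut separating agents 1 and 2. There are $c>0$ and $t_0$, depending only on $d,s,L,\sigma,\delta,K$, such that for $t\ge t_0$:*

*(a) if $q>0$ and $X=\{x_0\}$, where $x_0=(\frac12,\dots,\frac12)$, then $b\ge c\min\{t,t^q\}$;*

*(b) if $X=\mathcal D$, then $b\ge c\min\{t,t^{\max\{q,\gamma\}}\}$.*

We use the following result [14, inequality (10) and Theorems 4 and 5]. Let two parties hold, respectively, the first and the second coordinates of i.i.d. standard normal pairs with correlation $\varrho$. Let $\mathbb P_\varrho$ be the law of the transcript of an interactive randomized protocol with at most $b$ bits, shared randomness being allowed. Then
$$
\mathrm{KL}(\mathbb P_\varrho\,\|\,\mathbb P_0)\le\varrho^2b. \tag{7}
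$$

*Proof of Theorem 2.* We give data only to agents 1 and 2, and regard the two sides of the cut as two parties. The constants $c,C,C_0$ below depend only on $d,s,L,\sigma,\delta$, while $c_K$ may also depend on $K$. Throughout, $t$ is large.

**(a) The designs.** Here $d\ge2$ and $r\ge2$. Write points as $(u,v)\in\mathbb R^{d-1}\times\mathbb R$, and put
$$
W(v)=\prod_{j=0}^{r-2}(v-j2^{-r}),\qquad
\mathcal A=\{\tfrac12+i2^{-r-1}:0\le i<r\}^{d-1}\times\{j2^{-r}:0\le j\le r-2\}.
$$
A polynomial of degree less than $r$ that vanishes on $\mathcal A$ vanishes on the $r-1$ hyperplanes $v=j2^{-r}$. It is therefore a scalar multiple of $W$. Also $W(\frac12)>0$. Let $\Delta$ be the power of two in $[t^{-1/2},2t^{-1/2})$. Since $0$ is a simple root of $W$, we have $c\Delta\le|W(\Delta)|\le C\Delta$.

For a power of two $h$, chosen below, divide $[0,\frac12)^{d-1}$ into $n=(2h)^{1-d}\le t/2$ cubes of side $h$, with centers $u_1,\dots,u_n$. Put $\nu=\lfloor t/(2n)\rfloor$, so that $t/4\le n\nu\le t/2$. Each $\omega\in\{-1,1\}^n$ defines a design:

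- agent 1 measures once at each point of $\mathcal A$, and $\nu$ times at $(u_i,0)$ for each $i$ with $\omega_i=1$;
- agent 2 measures $\nu$ times at $(u_i,\Delta)$ for every $i$.

**The benchmark is bounded.** Suppose that at least $n/4$ coordinates of $\omega$ equal $1$. Let $f\in\mathcal F$ satisfy $\|f\|_{\rm net}\le z$, so that $\|f\|_{k,\mathcal D}\le z$ for $k=1,2$.

The function $f-J_{\mathcal D}f$ and its gradient are bounded by $C$ on $\mathcal D$. Hence $|J_{\mathcal D}f|\le C$ on $\mathcal A$. The maximum absolute value over $\mathcal A$ is a norm on the polynomials of degree less than $r$ modulo multiples of $W$. So, for some $a\in\mathbb R$, the function $f-aW$ and its gradient are bounded by $C$ on $\mathcal D$. It follows that
$$
|f(u_i,\Delta)-f(u_i,0)|\ge(c|a|-C)\Delta\qquad\text{for all }i .
$$
Taking the Euclidean norm over the repeated measurements with $\omega_i=1$ gives $\sqrt{n\nu/4}\,(c|a|-C)\Delta\le2\sigma z$. As $n\nu\Delta^2\ge1/4$, we get $|a|\le C$. By Lemma 1,
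$$
B^*(x_0)\le C_0. \tag{8}
$$

**The hypotheses.** Let $\phi$ be a fixed smooth function supported in $(-\frac12,\frac12)^{d-1}$, with $\phi(0)=1$. Put $A=(KC_0+1)/W(\frac12)$ and
$$
m_\omega(u,v)=A\Big(W(v)-2W(\Delta)\sum_{i:\,\omega_i=-1}\phi\big((u-u_i)/h\big)\Big).
$$
The polynomial $W$ has degree $r-1$ and the bumps have disjoint supports. Thus $D^{r-1}m_\omega$ has $\alpha$-Hölder constant at most $CA\Delta h^{-s}$. Choose $h$ as the smallest power of two for which this bound is at most $L$ and $n\le t/2$. Then $\pm m_\omega\in\mathcal F$, and
$$
n\ge c_K\min\{t,t^q\}. \tag{9}
$$
The function $m_\omega$ vanishes at all inputs of agent 1, while
$$
m_\omega(u_i,\Delta)=AW(\Delta)\,\omega_i,\qquad m_\omega(x_0)=KC_0+1 .
$$
Draw $\omega$ uniformly, and consider the two hypotheses $m=\pm m_\omega$. Inequality (8) holds with probability $1-o(1)$. Under either hypothesis, the sign of $\hat m(x_0)$ is therefore correct with probability at least $2/3-o(1)$.

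**Reduction to testing a correlation.** Agent 1 can generate its data from $\omega$ alone. The sums of the repeated outputs of agent 2, multiplied by $\operatorname{sign}W(\Delta)/(\sigma\sqrt\nu)$, are
$$
Y_i=\pm\rho\,\omega_i+G_i,\qquad\rho=A|W(\Delta)|\sqrt\nu/\sigma\le CA/\sqrt n,
$$
with independent standard normal $G_i$. Given $Y$, the law of the outputs of agent 2 depends neither on $\omega$ nor on the hypothesis, so agent 2 can generate them from $Y$. We obtain a protocol with inputs $\omega$ and $Y$ and at most $b+1$ bits, whose last bit identifies the hypothesis with probability at least $2/3-o(1)$.

Run this protocol on the inputs $(\operatorname{sign}Z_i)_i$ and $(Y_i')_i$, where $(Z_i,Y_i')$ are i.i.d. standard normal pairs with correlation $\pm\varrho$, and $\varrho/\sqrt{1-\varrho^2}=\rho\sqrt{\pi/2}$. Let $\varphi$ be the standard normal density. Given $\operatorname{sign}Z_i=\omega_i$, the density of $Y_i'$ is
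$$
2\varphi(y)\,\Phi\big(\pm\omega_i\rho\sqrt{\pi/2}\,y\big),
$$
whereas that of $Y_i$ given $\omega_i$ is $\varphi(y\mp\rho\omega_i)$. For $\rho\le1$, both densities equal
$$
\varphi(y)\Big(1\pm\rho\omega_iy+O\big(\rho^2(1+y^2)e^{|y|}\big)\Big),
$$
and the second is at least $\varphi(y)e^{-|y|-1}$. Their $\chi^2$-divergence is thus $O(\rho^4)$. The total variation distance between the laws of the $n$ input pairs is $O(\sqrt n\rho^2)=O(A^2/\sqrt n)=o(1)$.

Consequently, the transcript laws $\mathbb P_\varrho$ and $\mathbb P_{-\varrho}$ are at total variation distance at least $1/3-o(1)$. By (7), Pinsker's inequality and the triangle inequality, this distance is at most $\varrho\sqrt{2(b+1)}$. Hence $b+1\ge cn/A^2$, and (9) proves (a).

**(b)** In view of (a), it remains to show $b\ge c_Kt^\gamma$, which follows by a standard argument. Give no data to agent 2. Give agent 1 a regular dyadic grid with between $2^{-d}t$ and $t$ points, and let $h$ be a power of two of order $t^{-1/(2s+d)}$.

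The cube $Q$ of side $h$ that contains a given $x$ holds a number of grid points of order $h^{-2s}$, and $\beta_1(Q)\le C$. If $f\in\mathcal F$ and $\|f\|_{\rm net}\le z$, then (1) shows that the root mean square of $J_Qf$ over these points is at most $Ch^s$. On a sufficiently fine grid, the root mean square of a polynomial of degree less than $r$ is uniformly equivalent to its supremum norm on $Q$. Thus $B^*(x)\le C_0h^s$ for all $x\in\mathcal D$.

Now place $n\ge c_Kh^{-d}$ disjoint smooth bumps of height greater than $KC_0h^s$ in $\mathcal D$, wide enough that all their signed sums belong to $\mathcal F$. Give them independent uniform signs. By evaluating $\hat m$ at the centers, agent 2 recovers each sign with probability at least $2/3$. It uses only the transcript and randomness independent of the signs. Fano's inequality, summed over the independent signs, gives $b\ge n(1-H_2(1/3))\ge c_Kt^\gamma$, where $H_2$ is the binary entropy. ∎

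**Remark 4.** Theorem 1 counts tuples and Theorem 2 counts bits. The two are comparable for digital data, with the model parameters fixed.

Suppose that the inputs have $O(\log t)$ binary digits and the outputs are bounded by a power of $t$. A tuple is determined by $Q$ and by the sums over its inputs of $\xi^a$, $|a|\le2r-2$, and of $y\xi^a$, $|a|<r$, where $a$ is a multi-index. Rounding the outputs of agent $k$ to within $\sigma_k\tau/\sqrt t$ changes $\hat m(x)$ by at most
$$
\tau\sum_k\|w_k\|\le\tau\sqrt{M_{\rm eff}}\,\big|(\|w_k\|)_k\big|_*\le\theta\hat B(x).
$$
So $O(\log t)$ bits per tuple suffice, at the price of a further factor $1+\theta$.

Conversely, the proof of Theorem 2 uses only inputs with $O(\log t)$ binary digits, and functions bounded on $\mathcal D$ uniformly in $t$. Its outputs are therefore polynomially bounded with probability $1-o(1)$. Hence, for $\delta<1/3$, the two theorems give the same exponents in bits. These are the entries of the table in Section 1, because $q\le\gamma$ is equivalent, for $s>1$, to $s\ge d(d-1)/2$.

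## 5 Conclusions

We have determined, up to logarithmic factors, how the communication needed to match a fusion center on every design grows with the number of measurements. For scalar inputs, and for smoothness at most one, local tuples lose an arbitrarily small fraction of accuracy at a polylogarithmic cost per query. This confirms the premise of [1] in its original setting. For smoother phenomena of several variables, measurements near a hypersurface force the exponent $\min\{1,(d-1)/(2s)\}$, and interaction does not reduce it.

Several questions remain open. The constant obtained in Theorem 1 grows exponentially in $1/\varepsilon$, and we have not shown that the dependence on $M$ is optimal. Algorithm 2 is a convex problem whose objective involves a supremum over $\mathcal F$, and we make no claim about its running time. Finally, inputs chosen in response to past noise would require a different analysis.

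## Appendix

The next lemma is the classical duality of optimal recovery, *cf.* [8]. We include its short proof.

**Lemma 4.** *Let $\mathcal K$ be a non-empty symmetric convex subset of a real vector space, $\lambda$ a linear functional, and $T$ a linear map into a finite-dimensional Euclidean space. Let $\|\cdot\|$ be any norm on that space, with dual norm $\|\cdot\|^\circ$. If $\Omega=\sup\{\lambda(u):u\in\mathcal K,\ \|Tu\|\le z\}$ is finite, then some $w$ satisfies*
$$
\sup_{u\in\mathcal K}|\lambda(u)-\langle w,Tu\rangle|+z\|w\|^\circ\le\Omega .
$$

*Proof.* The function $\psi(y)=\sup\{\lambda(u):u\in\mathcal K,\ \|Tu-y\|\le z\}$ is concave. It is non-negative for $\|y\|\le z$ and finite at $0$. Hence it never equals $+\infty$, and it has a supergradient $w$ at $0$. Thus $\lambda(u)\le\Omega+\langle w,Tu+y\rangle$ for all $u\in\mathcal K$ and $\|y\|\le z$. Minimize over $y$ and use the symmetry of $\mathcal K$. ∎

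We apply the lemma with the block norm $|(|y_k|)_k|_{\mathcal H}$, whose dual is $|(|w_k|)_k|_*$. Inequality (5) is the case $\lambda(f,v)=f(x)$ and $T(f,v)=(J_Qf+v_{k,Q})_{k,Q}$.

*Proof (of Lemma 1).* Apply Lemma 4 with $\mathcal K=\mathcal F$, $\lambda(f)=f(x)$ and $Tf=(f(\xi_{k,n})/\sigma_k)_{k,n}$. It gives a linear estimator whose maximal bias plus $z$ times its maximal standard deviation is at most the stated supremum. So $B^*(x)$ does not exceed the supremum.

For the converse it suffices, by scaling, to show $B^*(x)\ge f(x)$ whenever $f\in\mathcal F$ and $\rho:=\|f\|_{\rm net}<z$. Put $b_k=\|f\|_{k,\mathcal D}$, and suppose first that $\rho>0$. By the minimax theorem,
$$
\rho^2=\sup_a\,(2a^\top b-|a|_*^2)=\min_{\Sigma\in\mathcal C}\sup_a\,(2a^\top b-a^\top\Sigma a).
$$
For a minimizing $\Sigma$, rescaling $a$ gives $(a^\top b)^2\le\rho^2a^\top\Sigma a$ for all $a$. Hence $Z\sim\mathcal N(0,\Sigma)$ can be written as $Z=Gb/\rho+Z'$, with $G$ standard normal and $Z'$ an independent Gaussian vector.

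For each agent with data, write $(f(\xi_{k,n})/\sigma_k)_n=b_ke_k$ with a unit vector $e_k$. Put
$$
\eta_k/\sigma_k=Z_ke_k+(I-e_ke_k^\top)G_k,
$$
with further independent standard normal vectors $G_k$. This noise satisfies Assumption 3. Under $m=\pm f$, all the data are obtained from the single observation $\pm\rho+G$ by a randomization that does not depend on the sign. The two error probabilities of any test therefore sum to at least $2\Phi(-\rho)>\delta$. If $\rho=0$, they sum to $1$.

A valid bound $B<f(x)$ would make both error probabilities of the test based on the sign of $\hat m(x)$ at most $\delta/2$. This is a contradiction. ∎

In the two remaining proofs, $c$ and $C$ denote positive constants that depend only on $d$ and $s$.

*Proof (of Lemma 2).* Normalize $L=1$, and write $[f]$ for the $\alpha$-Hölder constant of $D^{r-1}f$. If $[f]\le2$, Taylor's theorem applied to each $D^if$ gives
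$$
\ell_f(u)\le C\big(\ell_f(v)+|u-v|\big). \tag{10}
$$

We first establish a property of logarithmic cut-offs. Let $\rho$ be a smooth positive function on $\mathbb R^d$ with
$$
\ell_f\le C\rho,\qquad\|D^i\rho\|\le C\rho^{1-i}\quad(1\le i\le r). \tag{11}
$$
Let $\psi:\mathbb R\to[0,1]$ be smooth with $|\psi^{(i)}|\le\nu$ for $1\le i\le r$, and put $\chi=\psi(\log\rho)$. We claim that
$$
[\chi f]\le[f]+C\nu. \tag{12}
$$

We have $\|D^i\chi\|\le C\nu\rho^{-i}$ for $1\le i\le r$, and $\|D^if\|\le C\rho^{s-i}$ for $i<r$. By Leibniz's rule, $D^{r-1}(\chi f)=\chi D^{r-1}f+E$, where $E$ involves only derivatives of $f$ of order at most $r-2$, and
$$
\|E\|\le C\nu\rho^\alpha,\qquad\|DE\|\le C\nu\rho^{\alpha-1}.
$$
If $|u-v|\le c\rho(u)$, then $\rho$ is comparable to $\rho(u)$ on the segment from $u$ to $v$, and we use the bound on $DE$. Otherwise $\rho(u)+\rho(v)\le C|u-v|$, and we use the bound on $E$. In both cases $\|E(u)-E(v)\|\le C\nu|u-v|^\alpha$.

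The increment of $\chi D^{r-1}f$ between $u$ and $v$ is at most $[f]\,|u-v|^\alpha+|\chi(u)-\chi(v)|\,\|D^{r-1}f(u)\|$. Label the points so that $\rho(u)\le\rho(v)$. The last term is then at most
$$
C\nu\,\rho(u)^\alpha\log\big(1+C|u-v|/\rho(u)\big)\le C\nu|u-v|^\alpha .
$$
This proves (12).

Now let $\Lambda$ be large and put $Z=\{u:\ell_f(u)\le\ell/\Lambda\}$, a closed set. If $Z$ is empty, put $f_1=f$. Otherwise we use the regularized distance [19, Chapter VI, Theorem 2]. Off any closed set, this is a smooth function comparable to the distance from the set, with $i$-th derivatives bounded by a constant times that distance to the power $1-i$. The constants do not depend on the set.

Let $\rho_1(u)$ be the regularized distance in $\mathbb R^{d+1}$ from $(u,\ell/\Lambda)$ to $Z\times\{0\}$. It is comparable to $\ell/\Lambda+\operatorname{dist}(u,Z)$, so it satisfies (11) by (10). In particular, for some $C_2=C_2(d,s)$,
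$$
\rho_1\le C_2\ell/\Lambda\ \text{ on }Z,\qquad\rho_1(x)\ge\ell/C_2 .
$$
Choose $\psi_1$ equal to $0$ below $\log(C_2\ell/\Lambda)$ and to $1$ above $\log(\ell/(2C_2))$, with $\nu\le C/\log\Lambda$. Then $f_1=\psi_1(\log\rho_1)f$ vanishes on $Z$, equals $f$ near $x$, and has $[f_1]\le1+C/\log\Lambda\le2$.

Next let $\rho_2(u)=(\ell^2+|u-x|^2)^{1/2}$. Since $\ell_{f_1}(x)=\ell$, inequality (10) shows that $\rho_2$ satisfies (11) for $f_1$. Choose $\psi_2$ equal to $1$ below $\log\ell$ and to $0$ above $\log(\Lambda\ell)$, again with $\nu\le C/\log\Lambda$. The function $f_2=\psi_2(\log\rho_2)f_1$ satisfies
$$
f_2(x)=f(x),\qquad|f_2|\le|f|\mathbf 1_U,\qquad[f_2]\le1+C/\log\Lambda .
$$
For $\Lambda$ large enough, $g=(1-\theta)f_2$ belongs to $\mathcal F$. ∎

The last proof is related to sublevel set estimates of van der Corput type [18]. It bounds a covering number rather than a volume.

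*Proof (of Lemma 3).* Rescale so that $L=1$ and $|P|=1$. Then $\|D^if(u_0)\|\ge\kappa^{-\alpha}$ for some $i<r$. Let $\Omega$ be the closed ball of radius $2$ around $u_0$. Put $A_i=\max_\Omega\|D^if\|$ for $i<r$, and $A_r=1$.

Let $G\ge8$ be a constant fixed below, and let $p\in\{0,\dots,r\}$ maximize $G^pA_p$. Then
$$
A_p\ge G^{-r}\kappa^{-\alpha}, \tag{13}
$$
so $p<r$ when $\kappa$ is small. Moreover,
$$
\|D^pf(u)-D^pf(u_0)\|\le2A_{p+1}\le2A_p/G,\qquad u\in\Omega. \tag{14}
$$
If $p=0$, this gives $|f|\ge A_0/2\ge1/\theta$ on $\Omega$ for small $\kappa$, and no subcube is bad. This covers the case $s\le1$, in which $r=1$.

Let $p\ge1$. By (14), $\|D^pf(u_0)\|\ge A_p/2$. By polarization, some unit vector $e_0$ has $|\partial_{e_0}^pf(u_0)|\ge3c_0A_p$, where $c_0=c_0(d,s)>0$. Fix $G\ge2/c_0$. For all unit vectors $e$ with $|e-e_0|\le c_0/r$, we then have
$$
c_0A_p\le|\partial_e^pf|\le A_p\quad\text{on }\Omega. \tag{15}
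$$
In this spherical cap, choose a finite set $\mathcal E$ on which no non-zero homogeneous polynomial of degree less than $r$ vanishes identically. We can take $\mathcal E$ to be an orthogonal image of one fixed set. Equivalence of norms then gives
$$
\|D^if(u)\|\le C\max_{e\in\mathcal E}|\partial_e^if(u)|,\qquad i<r. \tag{16}
$$

For $e\in\mathcal E$, let $Z_e$ be the set of points of $\Omega$ at which one of $f,\partial_ef,\dots,\partial_e^{p-1}f$ vanishes. By (15) and Rolle's theorem, each line parallel to $e$ meets $Z_e$ in at most $p^2$ points. For $0<\rho\le1$, call $u\in P$ *exceptional* if the segment $u+[-\rho,\rho]e$ meets $Z_e$ for some $e\in\mathcal E$. All these segments lie in $\Omega$. By Fubini's theorem, the exceptional points have volume at most $C\rho$.

Let $u\in P$ be non-exceptional, fix $e\in\mathcal E$, and put $F(\lambda)=f(u+\lambda e)$. For $0\le i\le p$, let $a_i$ and $a_i^+$ be the minimum and maximum of $|F^{(i)}|$ on $I_i=[-2^{i-p}\rho,\,2^{i-p}\rho]$. For $i<p$, the function $F^{(i)}$ is monotone and has no zero on $I_{i+1}$. From any point of $I_i$, we can move a distance $2^{i-p}\rho$ within $I_{i+1}$ in the direction in which $|F^{(i)}|$ decreases. Therefore
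$$
a_i\ge2^{i-p}\rho\,a_{i+1},\qquad a_i^+\le a_i+2^{i+1-p}\rho\,a_{i+1}^+ .
$$
It follows that $a_i^+/a_i\le1+2a_{i+1}^+/a_{i+1}$. Starting from (15), we obtain $a_i^+\le Ca_i$ and $\rho^ia_i\le Ca_0\le C|f(u)|$ for all $i\le p$. With (15) and (16), this yields
$$
\rho^i\|D^if(u)\|\le C|f(u)|\quad(i<p),\qquad\rho^pA_p\le C|f(u)|. \tag{17}
$$

Put $h=2^{-j}$ and $\rho=G'h$, where $G'=G'(d,s)\ge1$ is large, and suppose first that $\rho\le1$. Let $Q$ be a subcube of diameter $h$ that contains a non-exceptional point $u$. For $u'\in Q$, Taylor's theorem and (17) give
$$
|f(u')-f(u)|\le\sum_{1\le i<p}\|D^if(u)\|h^i+A_ph^p\le\frac C{G'}|f(u)|\le\frac12|f(u)| .
$$
By (17), (13) and $p<s$, we conclude that $|f(u')|\ge cA_ph^p\ge h^s/\theta$, provided $\kappa$ is small enough in terms of $d,s,\theta$. So $Q$ is not bad.

Bad cubes thus consist entirely of exceptional points, and their number is at most $C\rho h^{-d}\le C2^{j(d-1)}$. Finally, if $\rho>1$, the total number of subcubes is $2^{jd}\le G'2^{j(d-1)}$. ∎

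## References

[1] P. Wachel, K. Kowalczyk and C. R. Rojas. Decentralized diffusion-based learning under non-parametric limited prior knowledge. *European Journal of Control*, 75:100912, 2024. arXiv:2305.03295.

[2] K. Kowalczyk, P. Wachel and C. R. Rojas. Kernel-based learning with guarantees for multi-agent applications. arXiv:2404.09708, 2024.

[3] Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

[4] B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48, 2020.

[5] T. T. Cai and H. Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Annals of Statistics*, 50, 2022.

[6] D. Yuan, T. Guo and Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879, 2025.

[7] Y. Zheng and J. M. Phillips. Coresets for kernel regression. *KDD*, 2017.

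[8] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[9] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

[10] J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Annals of Statistics*, 6, 1978.

[11] J. Roll, A. Nazin and L. Ljung. Nonlinear system identification via direct weight optimization. *Automatica*, 41, 2005.

[12] S. J. Julier and J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*, 1997.

[13] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[14] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. Numbering follows arXiv:1901.09100.

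[15] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211, 2021.

[16] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

[17] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75, 1978.

[18] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12, 1999.

[19] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
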